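\documentclass[journal]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\vnorm}[1]{\lVert #1\rVert_{\mathrm v}}

\title{\LARGE Predictive Self-Entropy in Nonparametric Bayesian Coding:\\ The Factor-Two Law for Prior-Typical Sources of Unknown Temperature}
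\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequential code yields a code length and a cumulative predictive self-entropy, the sum of the entropies of its forecasts. For Dirichlet codes on Markov sources of fixed order, Sch\"urmann proved a joint central limit theorem for this pair, with a characteristic factor two in the variance. We show that the law needs neither a finite-dimensional model nor a small redundancy. We consider strictly positive finite-alphabet sources of possibly infinite memory, with summable variations whose tail sums are $o(1/\sqrt{\log k})$. Take any prior on these sources that is absolutely continuous in the single direction of temperature. For prior-almost every source, the pair obeys the same central limit theorem once both coordinates are centered at the expected code length. This covers examples with redundancy at least of order $n/\log^6n$, and exceptional sources can exist. For the code length alone, no continuity of the prior is needed. For priors with uniformly summable variations, after the redundancy and the context entropies are removed, the prior-averaged mean-square-error ratio is asymptotically at most two. It tends to two exactly when the Fisher information of the mixture about temperature is $o(n)$.
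\end{abstract}

\section{Introduction}
A sequential predictor that issues the forecast $Q_t$ before the symbol $X_t$ arrives generates two sums,
\begin{equation}\label{eq:LS}
L_n=-\sum_{t=1}^n\log Q_t(X_t),\qquad S_n=\sum_{t=1}^nH(Q_t).
\end{equation}
The first is its code length. The second, its cumulative predictive self-entropy, is the code length that it expected to pay. Sch\"urmann \cite{Sch} studied this pair for context-wise Dirichlet predictors on a strictly positive Markov source of known order and entropy rate $h$. He proved that $(L_n-nh,S_n-nh)/\sqrt n$ is asymptotically normal with covariance
\begin{equation}\label{eq:Sigma}
\Sigma=\begin{pmatrix}\sigma^2&\sigma^2\\ \sigma^2&\sigma^2+\nu\end{pmatrix},
\end{equation}
where $\sigma^2$ is the varentropy rate and $\nu$ is the mean conditional varentropy. Without memory $\nu=\sigma^2$, so self-entropy has twice the variance of code length. He left open what happens when the context structure must be learned.

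The proof in \cite{Sch} expands an explicit predictor around the true source and discards the quadratic terms. Those terms are of the order of the redundancy. The method therefore stops when the redundancy reaches $\sqrt n$, and so does a comparison with a coder that knows the source. For sources with long memory, however, the redundancy can be almost linear, and the Bayes predictor rarely has a closed form. It is then unclear whether the pair has any law at the scale $\sqrt n$.

We show that it has the law \eqref{eq:Sigma} for typical sources, and we identify the property of the prior that is responsible. Our sources are strictly positive and have summable variations. The predictor is a Bayes mixture of such sources, with expected redundancy $R_n$. There are three main results.

First, suppose that the prior is absolutely continuous along \emph{tempering}, the flow that raises all transition probabilities to a common power and renormalizes them. It may be arbitrary in all other directions. Under a slight strengthening of summability, and for prior-almost every source,
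\[
\frac{(L_n-nh-R_n,\;S_n-nh-R_n)}{\sqrt n}\Rightarrow\Normal(0,\Sigma).
\]
We assume nothing about the dimension of the model, the prior mass of neighborhoods, or the size of $R_n$. The centering is the same in both coordinates: self-entropy inherits the whole redundancy, to within $o(\sqrt n)$.

Second, for \emph{every} prior and almost every source, the pointwise redundancy has variance $o(n)$. Thus the code length has the same dispersion as that of a coder who knows the source.

Third, when the variations are uniformly summable, we compute the prior-averaged mean-square-error ratio without any continuity assumption. Two is its asymptotic ceiling, and the deficit from two is given by the Fisher information of the mixture about temperature.

The results of \cite{Sch} hold for every parameter value, whereas our joint limit theorem allows a null set of exceptions. Section~\ref{sec:examples} shows that this cannot be avoided at the present level of generality. It also relates the factor, for biased coins, to the information dimension of the prior.

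\subsection{Relation to prior work}
Kontoyiannis \cite{Kon} identified $\sigma^2$ as the minimal coding variance. The central limit theorems known to us for Bayes code lengths and context-tree entropy estimates \cite{GKB,PK,Sch} concern situations where the redundancy is negligible at the scale $\sqrt n$, as it is in parametric models \cite{CB}. A limit theorem around a much larger redundancy was proved for the Lempel--Ziv code on memoryless sources \cite{JS}, by methods specific to that algorithm.

The gap $L_n-S_n$ is a prequential calibration statistic. Its normality under the forecaster's own distribution follows from the martingale central limit theorem \cite{SD}. Its behavior under a fixed member of the model is a different question, studied for statistics of this type in parametric models in \cite{SSD}. Our statements have the almost-everywhere form of Doob's consistency theorem \cite{Doob}. Such statements are not automatic at second order: the Bernstein--von Mises theorem can fail in infinite dimensions even for parameters drawn from the prior \cite{Fre}, and its semiparametric versions impose conditions on contraction and bias \cite{CR}.

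For exchangeable data, Berti, Crimaldi, Pratelli, and Rigo \cite{BCPR} compare predictive and empirical distributions at the scale $n^{-1/2}$. They find different behavior for discrete and absolutely continuous priors, and the last part of Lemma~\ref{lem:smooth} adapts their change-of-prior argument. Proposition~\ref{prop:dimension} is a counterpart of the relation between MMSE dimension and information dimension due to Wu and Verd\'u \cite{WV}.

Several tools are classical: coupling of chains with infinite memory \cite{BFG}, Gordin's martingale decomposition \cite{Gor}, variance bounds by coupling \cite{CCKR}, Schwartz's testing argument \cite{Schw}, and the Hellinger criterion for absolute continuity \cite{KLS}. We prove the versions that we use. The main new step is the linearization in Lemma~\ref{lem:gap}, which uses no Taylor expansion of the predictor.

\section{Model and Definitions}\label{sec:model}
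Let $\Acal$ be an alphabet of $m\ge2$ symbols, and let $\Xcal$ be the compact space of left-infinite sequences over $\Acal$. Appending a symbol $a$ to a past $x$ gives $xa\in\Xcal$. For a finite word $w$, let $\ind_w(x)$ indicate that $x$ ends in $w$. For $F:\Xcal\to\mathbb R$ and $k\ge0$, let $\var_kF$ be the supremum of $|F(x)-F(x')|$ over pasts that share their last $k$ symbols, and put
\[
\vnorm F=\norm F_\infty+\sum_{k\ge0}\var_kF .
\]

A \emph{source} is a positive function $\theta$ on $\Xcal$ with $\sum_a\theta(xa)=1$ for all $x$. Using natural logarithms, set
\[
v_k(\theta)=\var_k\log\theta,\qquad\tau_k(\theta)=\sum_{j\ge k}v_j(\theta).
\]
We work with the classes
\begin{align*}
\Theta&=\{\theta:\tau_0(\theta)<\infty\},\\
\Theta_+&=\{\theta\in\Theta:\tau_k(\theta)\sqrt{\log k}\to0\},
\end{align*}
equipped with the uniform topology. The class $\Theta_+$ contains all strictly positive Markov sources, and all sources in $\Theta$ with $v_k=O(k^{-1-\eta})$ for some $\eta>0$.

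Fix an initial past $Y_0$, known to the coder, and let $Y_t=Y_{t-1}X_t$. Under $P_\theta$, the symbol $X_t$ has conditional distribution $p_t(a)=\theta(Y_{t-1}a)$. Thus $(Y_t)$ is a Markov chain with transition operator $K_\theta F(x)=\sum_a\theta(xa)F(xa)$. By Lemma~\ref{lem:coupling} it has a unique invariant distribution $\mu_\theta$.

For a positive distribution $p$ on $\Acal$, write
\[
\Phi(p,a)=-\log p(a)-H(p),\quad V(p)=\sum_ap(a)\Phi(p,a)^2,
\]
and let $f_\theta(xa)=\Phi(\theta(x\,\cdot),a)$. Note that $K_\theta f_\theta=0$. Let $L_n^\circ$ and $S_n^\circ$ be the sums \eqref{eq:LS} for the true forecasts $p_t$. The information innovations and their partial sums are
\[
\varepsilon_t=f_\theta(Y_t),\qquad W_n=\sum_{t=1}^n\varepsilon_t=L_n^\circ-S_n^\circ .
\]
The entropy rate and the entries of $\Sigma=\Sigma(\theta)$ are
\[
h=-\mu_\theta(\log\theta),\quad\nu=\mu_\theta(f_\theta^2),\quad
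\sigma^2=\lim_{n\to\infty}\frac{\Var_\theta L_n^\circ}{n}.
\]
Since $\mu_\theta$ charges every cylinder, $\nu>0$ unless $\theta\equiv1/m$.

A \emph{prior} is a Borel probability measure $\pi$ on $\Theta$. Its mixture is $M=\int P_\theta\,\pi(\dd\theta)$, and $L_n,S_n$ refer to the forecasts $Q_t=M(\,\cdot\mid X_1^{t-1})$. The pointwise and expected redundancies are
\[
\Lambda_n=L_n-L_n^\circ,\qquad R_n=R_n(\theta)=\E_\theta\Lambda_n .
\]
By Lemma~\ref{lem:coupling}, $\E_\theta L_n=nh+R_n+O(1)$. Removing the redundancy and the entropies of the visited contexts leaves
\begin{equation}\label{eq:reduced}
\Lcal_n=L_n-S_n^\circ-R_n,\qquad\Scal_n=S_n-S_n^\circ-R_n .
\end{equation}
For memoryless sources, $S_n^\circ=nh$.

The symbols $\Pp$, $\E$, and $\norm\cdot_q$ for finite $q$ refer to the joint law $\pi(\dd\theta)P_\theta(\dd X)$. We use the filtrations $\Fcal_t=\sigma(X_1^t)$ and $\Gcal_t=\sigma(\theta,X_1^t)$. For a process $Z$, we write $\widehat Z_t=\E[Z_t\mid\Fcal_t]$.

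A \emph{tame set} is a set of the form
\[
\Kcal=\{\theta:\tau_k(\theta)\le b_k\text{ for all }k\ge0\},
\]
where the $b_k$ are finite and tend to zero. Such a set is closed. A prior is \emph{tame} if it is carried by a tame set, and \emph{strongly tame} if one can take $b_k\sqrt{\log k}\to0$.

Finally, define the tempering flow and, for each nonempty word $w$, a tilting flow by
\begin{equation}\label{eq:flows}
T_s\theta(xa)\propto\theta(xa)^{\exp s},\quad
T^w_s\theta(xa)\propto\theta(xa)e^{s\ind_w(xa)},
\end{equation}
where $s\in\mathbb R$ and the normalization is over $a$. A prior is \emph{continuous along} a flow $T$ if $\pi(E)=0$ for every Borel set $E$ such that $\{s:T_s\theta\in E\}$ is Lebesgue-null for every $\theta$. This property passes to countable mixtures and to absolutely continuous changes of the prior.

\section{Main Results}\label{sec:main}

\begin{theorem}[Joint CLT for almost every source]\label{thm:main}
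Let $\pi$ be a prior on $\Theta_+$ that is continuous along tempering. For $\pi$-almost every $\theta$, the following statements hold under $P_\theta$. Almost surely,
\begin{equation}\label{eq:gap-as}
L_n-S_n=W_n-\sum_{t=1}^{n-1}\frac{W_t}{t}+o(\sqrt n).
\end{equation}
Moreover,
\begin{equation}\label{eq:clt}
\frac{(L_n-nh-R_n,\;S_n-nh-R_n)}{\sqrt n}\Rightarrow\Normal(0,\Sigma)
\end{equation}
and
\begin{equation}\label{eq:clt-two}
\frac{(\Lcal_n,\Scal_n)}{\sqrt n}\Rightarrow
\Normal\left(0,\nu\begin{pmatrix}1&1\\1&2\end{pmatrix}\right).
\end{equation}
\end{theorem}

The centering cancels in the gap, which can therefore be standardized by the coder itself.

\begin{corollary}[An observable pivot]\label{cor:pivot}
Under the assumptions of Theorem~\ref{thm:main}, for $\pi$-almost every $\theta\not\equiv1/m$,
\[
\frac{L_n-S_n}{\bigl(\sum_{t\le n}V(Q_t)\bigr)^{1/2}}\Rightarrow\Normal(0,1)
\quad\text{under }P_\theta .
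\]
\end{corollary}

The first coordinate of \eqref{eq:clt} needs no continuity assumption.

\begin{theorem}[Concentration of the redundancy]\label{thm:length}
For every prior $\pi$ on $\Theta$ and $\pi$-almost every $\theta$,
\[
\Var_\theta\Lambda_n=o(n),\qquad
\frac{L_n-\E_\theta L_n}{\sqrt n}\Rightarrow\Normal(0,\sigma^2)
\]
under $P_\theta$. If $\pi$ is tame, this holds for every $\theta$ in its support.
\end{theorem}

For the second coordinate we give an exact criterion. For a tame prior, let $J_n$ be the Fisher information at $s=0$ that $X_1^n$ carries about $s$ in the family $\int P_{T_s\theta}\,\pi(\dd\theta)$. Differentiating \eqref{eq:flows} gives
\begin{equation}\label{eq:score}
\partial_s\log P_{T_s\theta}(X_1^n)\big|_{s=0}=-W_n,
\qquad J_n=\E\widehat W_n^2 .
\end{equation}
We say that a weak limit holds \emph{in $\pi$-probability} if the bounded-Lipschitz distance between the law under $P_\theta$ and the limit tends to zero in $\pi$-probability.

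\begin{theorem}[Two is the ceiling]\label{thm:ceiling}
Let $\pi$ be tame, with $\bar\nu=\int\nu\,\dd\pi>0$. Then $\E\Lcal_n^2=n\bar\nu+o(n)$ and
\begin{equation}\label{eq:ratio}
\frac{\E\Scal_n^2}{\E\Lcal_n^2}
=2-\frac{2}{n\bar\nu}\sum_{t=1}^{n-1}\frac{J_t}{t}+o(1).
\end{equation}
The following are equivalent:
\begin{enumerate}
\item[(i)] $J_n=o(n)$;
\item[(ii)] the ratio \eqref{eq:ratio} tends to two;
\item[(iii)] the limit \eqref{eq:clt-two} holds in $\pi$-probability.
\end{enumerate}
\end{theorem}

This criterion also reaches priors with no explicit temperature parameter.

\begin{corollary}[Coordinatewise continuous priors]\label{cor:tilts}
Let $\pi$ be a prior on $\Theta$ that is continuous along tempering, or along every flow $T^w$. Then \eqref{eq:clt} and \eqref{eq:clt-two} hold in $\pi$-probability.
\end{corollary}

\begin{remark}[Priors that are covered]
(a) Let $\theta(xa)\propto e^{\beta\lambda(xa)}$. Here $\lambda$ is any random bounded function with $\var_k\lambda=O(k^{-1-\eta})$ almost surely, and $\beta>0$ has a conditional density given $\lambda$. Tempering multiplies $\beta$ by $e^s$, so Theorem~\ref{thm:main} applies.

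(b) Take any distribution on finite context trees, with Dirichlet priors at the leaves, as in context-tree weighting \cite{WST}. Tempering acts by diffeomorphisms on the parameter space of each tree. If $E$ is null on every orbit, Fubini's theorem shows that some $T_s^{-1}E$ is Lebesgue-null in that space, and hence so is $E$. Theorem~\ref{thm:main} therefore gives the unknown-tree limit theorem asked for in \cite{Sch}, for each tree of positive mass and Lebesgue-almost all its parameters.

(c) For $\Acal=\{0,1\}$, let the log-odds of the next symbol be $\sum_w\zeta_w\ind_w(x)$, summed over all words including the empty one. Suppose that the $\zeta_w$ are independent, have densities, and satisfy $\sum_kk\max_{|w|=k}|\zeta_w|<\infty$ almost surely. Each tilting flow translates one coefficient, so Corollary~\ref{cor:tilts} applies.
\end{remark}

\section{Linear Representations}\label{sec:linear}
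Throughout this section, $\Kcal$ is a tame set and $\pi$ is a prior carried by it. Constants $C$ and $c_0>0$ depend only on $m$ and $(b_k)$, and may change from line to line. All sources in $\Kcal$, and hence all forecasts $Q_t$, are bounded below by $\delta=e^{-b_0}/m$. On distributions bounded below by $\delta$, the function $\Phi(\cdot,a)$ is bounded and Lipschitz. In particular, $\var_kf_\theta\le Cv_k(\theta)$.

We will use one elementary inequality repeatedly. Suppose that the initial pasts of two trajectories share their last $k$ symbols, and that their subsequent symbols differ at $D$ times. The length of the common suffix grows by one at each agreement. Therefore
\begin{equation}\label{eq:path}
\sum_{t\ge1}|F(Y_t)-F(Y_t')|\le\sum_{j\ge k}\var_jF+D\vnorm F .
\end{equation}
If the initial pasts are equal, the first term on the right is absent.

\begin{lemma}[Coupling and Poisson equation]\label{lem:coupling}
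Let $\theta\in\Kcal$.
\begin{enumerate}
\item Two copies of the source, started from pasts that share their last $k\ge0$ symbols, can be coupled so that, for $i\ge1$,
\begin{equation}\label{eq:geometric}
\Pr\{D\ge i\}\le\tau_{k+1}(\theta)(1-e^{-b_0})^{i-1}.
\end{equation}
\item The operator $K_\theta$ has a unique invariant distribution $\mu_\theta$. If $\vnorm F<\infty$, then $u=\sum_{t\ge1}(K_\theta^tF-\mu_\theta F)$ is continuous, $\norm u_\infty\le C\vnorm F$, and
\begin{equation}\label{eq:poisson}
F(Y_t)-\mu_\theta F+u(Y_t)-u(Y_{t-1})
\end{equation}
is a martingale difference under $P_\theta$.
\item If $F$ is continuous, then $n^{-1}\sum_{t\le n}F(Y_t)\to\mu_\theta F$ almost surely under $P_\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Couple the next symbols maximally at each step. If the current pasts share $j$ symbols, the next symbols agree with probability at least $e^{-v_{j+1}}$. Hence no disagreement ever occurs with probability at least $e^{-\tau_{k+1}}$. After each disagreement, no further one occurs with conditional probability at least $e^{-b_0}$. This gives \eqref{eq:geometric}.

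Taking expectations in \eqref{eq:path}, we obtain
\[
\sum_{t\ge1}|K_\theta^tF(x)-K_\theta^tF(x')|
\le\sum_{j\ge k}\var_jF+C\tau_{k+1}\vnorm F
\]
whenever $x,x'$ share $k$ symbols. An invariant distribution exists because $\Xcal$ is compact and $K_\theta$ preserves continuity. Integrate $x'$ against it, with $k=0$. This proves the bound on $u$ and shows that $K_\theta^tF\to\mu_\theta F$. Uniqueness follows, as does measurability of $\mu_\theta F$ and $u$ in $\theta$. Letting $k\to\infty$ proves continuity of $u$. The identity $K_\theta(F+u)=\mu_\theta F+u$ gives the martingale property.

If $\vnorm F<\infty$, the last assertion follows from the strong law for the bounded differences \eqref{eq:poisson}. Such functions are uniformly dense in the continuous functions.
\end{proof}

Define a metric, bounded on $\Kcal$, by
\[
\varrho(\theta,\theta')=\vnorm{\log\theta-\log\theta'}+\vnorm{f_\theta-f_{\theta'}}.
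\]
We need only a very crude estimator in this metric.

\begin{lemma}[A pilot estimator]\label{lem:pilot}
For all $k,\ell\ge1$ there is a $\Kcal$-valued function $\tilde\theta_{k,\ell}$ of $X_1^\ell$ such that, for all $\theta\in\Kcal$,
\begin{equation}\label{eq:pilot}
P_\theta\{\varrho(\theta,\tilde\theta_{k,\ell})>\eta_k\}\le C^k\exp(-\ell/C^k),
\end{equation}
where $\eta_k=C(b_{\lfloor k/2\rfloor}+1/k)$.
\end{lemma}

\begin{proof}
Write $\mu_\theta(w)=\mu_\theta(\ind_w)$ and $z=\delta^k/(4k^2)$. Call $\theta'\in\Kcal$ compatible with the data if
\[
\Bigl|\frac1\ell\sum_{t\le\ell}\ind_w(Y_t)-\mu_{\theta'}(w)\Bigr|\le z
\quad\text{for all }w\in\Acal^k.
\]
Let $\tilde\theta$ be a compatible source if there is one, and any element of $\Kcal$ otherwise. Since $\vnorm{\ind_w}\le k+1$, Azuma's inequality applied to \eqref{eq:poisson} shows that the true source is incompatible with probability at most $Cm^k\exp(-c_0\ell z^2/k^2)$. This is bounded as in \eqref{eq:pilot}.

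Suppose that $\theta$ is compatible. Both $\mu_\theta(w)$ and $\mu_{\tilde\theta}(w)$ are at least $\delta^k$, so their logarithms differ by at most $1/(2k^2)$. For $w'\in\Acal^{k-1}$, invariance shows that $\mu_\theta(w'a)/\sum_{a'}\mu_\theta(w'a')$ is an average of $\theta(xa)$ over pasts $x$ ending in $w'$. It is thus within a factor $e^{v_k(\theta)}$ of each of these values. Hence
\[
\norm{\log\theta-\log\tilde\theta}_\infty\le k^{-2}+v_k(\theta)+v_k(\tilde\theta).
\]
Up to a constant factor, the same bound holds for $f_\theta-f_{\tilde\theta}$. Now use
\[
\vnorm F\le(2k+1)\norm F_\infty+\sum_{j\ge k}\var_jF
\]
and $kv_k\le2\tau_{\lfloor k/2\rfloor}$, which holds because $v_k$ is nonincreasing. The result is $\varrho(\theta,\tilde\theta)\le\eta_k$.
\end{proof}

\begin{lemma}[Linearity of the code length]\label{lem:length}
For every $\theta$ in the support of $\pi$, the quantity $n^{-1}\Var_\theta\Lambda_n$ is at most $C$ and tends to zero. Also $\E_\theta\norm{Q_n-p_n}_\infty\to0$.
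\end{lemma}

\begin{proof}
For $x\in\Acal^n$, let $r_n(x)=\int\varrho(\theta,\theta')\,\pi(\dd\theta'\mid x)$. We first show that $\E_\theta r_n\to0$. Fix $k$, put $\tilde\theta=\tilde\theta_{k,n}$, and let $\psi_n$ be the posterior mass of $\{\theta':\varrho(\theta',\tilde\theta)>\eta_k\}$. Then
\[
r_n\le\varrho(\theta,\tilde\theta)+\eta_k+C\psi_n .
\]
For each $\epsilon>0$, the set $\{\theta':\norm{\log\theta'-\log\theta}_\infty<\epsilon\}$ has positive prior mass. Hence $P_\theta(x)\le e^{o(n)}M(x)$ uniformly on $\Acal^n$. By \eqref{eq:pilot},
\[
\E_\theta\psi_n\le e^{o(n)}\E\psi_n\le e^{o(n)}C^k e^{-n/C^k}\to0 .
\]
Thus $\limsup_n\E_\theta r_n\le2\eta_k$ for every $k$, and $\E_\theta r_n\to0$. Since $\norm{Q_{n+1}-p_{n+1}}_\infty\le r_n$, this proves the last assertion.

Next let $x,x'\in\Acal^n$ have Hamming distance $D$. Bayes' formula gives
\[
e^{\Lambda_n(x)-\Lambda_n(x')}
=\int\frac{P_{\theta'}(x')P_\theta(x)}{P_{\theta'}(x)P_\theta(x')}\,\pi(\dd\theta'\mid x).
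\]
By \eqref{eq:path} with $F=\log\theta'-\log\theta$, the integrand is at least $e^{-D\varrho(\theta,\theta')}$. Apply Jensen's inequality, and then exchange $x$ and $x'$. This yields
\begin{equation}\label{eq:influence}
|\Lambda_n(x)-\Lambda_n(x')|\le D\max\{r_n(x),r_n(x')\}.
\end{equation}

Fix $i\le n$. Construct strings $X,X'$, each with law $P_\theta$, as follows. They agree before time $i$, their $i$th symbols are conditionally independent, and their continuations are coupled as in Lemma~\ref{lem:coupling}. The $i$th increment of the Doob martingale of $\Lambda_n$ is then the conditional expectation of $\Lambda_n(X)-\Lambda_n(X')$ given $X_1^i$. By \eqref{eq:geometric}, the Hamming distance has fourth moment at most $C$. So \eqref{eq:influence} and the Cauchy--Schwarz inequality bound the second moment of the increment by $C(\E_\theta r_n^4)^{1/2}$. Summing over $i$,
\[
\Var_\theta\Lambda_n\le Cn(\E_\theta r_n^4)^{1/2}.
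\]
Since $r_n$ is bounded and $\E_\theta r_n\to0$, the proof is complete.
\end{proof}

The next lemma uses the following inequality \cite[Thm.~2.1]{Rio}: if $e_t$ are martingale differences and $q\ge2$, then $\norm{\sum_te_t}_q^2\le(q-1)\sum_t\norm{e_t}_q^2$. Together with Doob's maximal inequality, it gives
\begin{equation}\label{eq:rio}
\Bigl\lVert\max_{n\le N}\Bigl|\sum_{t\le n}e_t\Bigr|\Bigr\rVert_q
\le2\sqrt{qN}\,\max_{t\le N}\norm{e_t}_q .
\end{equation}

\begin{lemma}[Linearity of the gap]\label{lem:gap}
Define $\Ecal_n$ by
\begin{equation}\label{eq:linear}
L_n-S_n=W_n-\sum_{t=1}^{n-1}\frac{W_t-\widehat W_t}{t}+\Ecal_n .
\end{equation}
Then $\norm{\Ecal_n}_2=o(\sqrt n)$. If $\pi$ is strongly tame, then also $\Ecal_n=o(\sqrt n)$ almost surely under $\Pp$.
\end{lemma}

\begin{proof}
For large $j$, put $N=2^j$, $\ell=\lceil N^{1/4}\rceil$, and $k=\lceil\sqrt j\rceil$. Let $\tilde\theta=\tilde\theta_{k,\ell}$ and $\Delta=\varrho(\theta,\tilde\theta)$. The right side of \eqref{eq:pilot} is eventually at most $\exp(-N^{1/5})$. Consequently,
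\[
\norm\Delta_q\le\gamma_j:=\eta_k+1/j\qquad(2\le q\le2\log j).
\]
We have $\gamma_j\to0$. In the strongly tame case, $\gamma_j\sqrt{\log j}\to0$.

Let $g=f_{\tilde\theta}$, a function that is known at time $\ell$. Let $c=\mu_\theta g$, let $u$ be the function that Lemma~\ref{lem:coupling} associates with $\theta$ and $g$, and put $u_t=u(Y_t)$. Since $K_\theta f_\theta=0$, neither $c$ nor $u$ changes when $g$ is replaced by $g-f_\theta$. Hence
\begin{equation}\label{eq:small}
|c|+\norm u_\infty\le C\Delta .
\end{equation}
Write $\widehat c_t=\E[c\mid\Fcal_t]$. For $t>\ell$, define
\begin{align*}
d_t&=g(Y_t)-c+u_t-u_{t-1},\\
d_t^*&=g(Y_t)-\widehat c_{t-1}+\widehat u_t-\widehat u_{t-1}.
\end{align*}
By Lemma~\ref{lem:coupling}, the $d_t$ are martingale differences for $(\Gcal_t)$. The $d_t^*$ are martingale differences for $(\Fcal_t)$. Indeed, they are adapted, and the tower property gives
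\[
\E[d_t^*\mid\Fcal_{t-1}]=\E[d_t\mid\Fcal_{t-1}]=0 .
\]

The gap is the sum of the $(\Fcal_t)$-martingale differences $\xi_t=\Phi(Q_t,X_t)$. For $t>\ell$,
\[
Q_t(a)-\tilde\theta(Y_{t-1}a)
=\E\bigl[(\theta-\tilde\theta)(Y_{t-1}a)\mid\Fcal_{t-1}\bigr],
\]
so $|\xi_t-g(Y_t)|\le C\,\E[\Delta\mid\Fcal_{t-1}]$. Also $|\varepsilon_t-g(Y_t)|\le\Delta$. Conditional expectation contracts $L^q$, so \eqref{eq:small} gives
\[
\norm{\xi_t-d_t^*}_q+\norm{d_t-\varepsilon_t}_q\le C\gamma_j .
\]
Consider
\[
A_n=\sum_{t=\ell+1}^n(\xi_t-d_t^*),\qquad
B_n=\sum_{t=\ell+1}^n(d_t-\varepsilon_t).
\]
The first is an $(\Fcal_t)$-martingale and the second is a $(\Gcal_t)$-martingale. Applying \eqref{eq:rio} to each in its own filtration, we get, for $\ell\le t\le N$,
\begin{equation}\label{eq:AB}
\Bigl\lVert\max_{\ell\le n\le t}\bigl(|A_n|+|B_n|\bigr)\Bigr\rVert_q\le C\gamma_j\sqrt{qt}.
\end{equation}

In the rest of the proof the $O(\cdot)$ bounds are deterministic. The terms involving $u$ and $\widehat u$ telescope. Thus, for $\ell\le n\le N$,
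\begin{equation}\label{eq:gap-c}
L_n-S_n=W_n+A_n+B_n-\sum_{t=\ell}^{n-1}(\widehat c_t-c)+O(\ell).
\end{equation}
To identify $\widehat c_t-c$, sum the definition of $d_s$:
\[
\sum_{s=\ell+1}^tg(Y_s)=tc+W_t+B_t+O(\ell).
\]
The left side is $\Fcal_t$-measurable. Subtracting conditional expectations given $\Fcal_t$ therefore removes it and leaves
\begin{equation}\label{eq:key}
t(\widehat c_t-c)=(W_t-\widehat W_t)+(B_t-\widehat B_t)+O(\ell).
\end{equation}
Insert \eqref{eq:key} into \eqref{eq:gap-c}. The summands in \eqref{eq:linear} with $t<\ell$ are bounded, so
\[
\Ecal_n=A_n+B_n-\sum_{t=\ell}^{n-1}\frac{B_t-\widehat B_t}{t}+O(\ell\log N).
\]
By \eqref{eq:AB} and Minkowski's inequality,
\begin{equation}\label{eq:error}
\Bigl\lVert\max_{N/2<n\le N}|\Ecal_n|\Bigr\rVert_q
\le C\gamma_j\sqrt{qN}+C\ell\log N .
\end{equation}
Taking $q=2$ proves the first assertion. In the strongly tame case take $q=2\log j$. The right side of \eqref{eq:error} is still $o(\sqrt N)$. By Markov's inequality, the maximum exceeds $e$ times that bound with probability at most $e^{-q}=j^{-2}$. The Borel--Cantelli lemma finishes the proof.
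\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}
A general prior can be split into tame pieces. By Egorov's theorem, $\pi$-almost all of $\Theta$ is covered by countably many disjoint Borel sets $E_i$ of positive mass, on each of which $\tau_0$ is bounded and $\tau_k\to0$ uniformly. We call $\pi_i=\pi(\,\cdot\mid E_i)$ the \emph{pieces} of $\pi$, and denote their mixtures by $M_i$. If $\pi$ is carried by $\Theta_+$, we apply Egorov's theorem to $\tau_k\sqrt{\log k}$, and the pieces are strongly tame.

Three further lemmas allow us to change the code, to smooth the prior, and to identify the limit.

\begin{lemma}[Change of code]\label{lem:transfer}
Let $M^0$ be the mixture of a tame prior. Let $M^1$ be any probability measure on infinite sequences with $M^0\ll M^1$. Use the same superscripts for their forecasts and sums. Then, almost surely under $M^0$,
\[
L_n^1-L_n^0=O(1),\quad S_n^1-S_n^0=o(\sqrt n),\quad Q_n^1-Q_n^0\to0 .
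\]
\end{lemma}

\begin{proof}
Both measures charge every finite string. The ratio $U_n=M^1(X_1^n)/M^0(X_1^n)$ is a positive $M^0$-martingale, and $1/U_n$ is a positive $M^1$-martingale. Since $M^0\ll M^1$, both are bounded $M^0$-almost surely. This proves the first claim.

Let $\alpha_t=\sum_a(Q_t^0(a)Q_t^1(a))^{1/2}$. The process $\sqrt{U_n}/\prod_{t\le n}\alpha_t$ is a positive $M^0$-martingale, and so is almost surely bounded. Hence $\prod_t\alpha_t>0$, and
\[
\sum_t\norm{Q_t^1-Q_t^0}_\infty^2\le8\sum_t(1-\alpha_t)<\infty .
\]
Entropy is bounded, and it is Lipschitz near distributions bounded below by $\delta$. Therefore $|H(Q_t^1)-H(Q_t^0)|\le C\norm{Q_t^1-Q_t^0}_\infty$. Finally, the partial sums of a square-summable sequence are $o(\sqrt n)$.
\end{proof}

For a bounded function $F$, put
\[
Z_n[F]=\sum_{t=1}^n\bigl(F(Y_t)-K_\theta F(Y_{t-1})\bigr).
\]
Then $W_n=Z_n[-\log\theta]$, and $Z_n[\ind_w]$ is the score of the flow $T^w$ at $s=0$.

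\begin{lemma}[Smoothing along a flow]\label{lem:smooth}
Let $T$ be one of the flows \eqref{eq:flows}, with score $Z_n=\partial_s\log P_{T_s\theta}(X_1^n)|_{s=0}$. Let $\pi$ be tame and continuous along $T$.
\begin{enumerate}
\item There is a tame prior $\pi'\gg\pi$, strongly tame if $\pi$ is, under which $\E'[Z_n\mid\Fcal_n]$ is a martingale bounded in $L^2$.
\item Under $\pi$ itself, $\norm{\widehat Z_n}_2=o(\sqrt n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $\theta_0$ from $\pi$ and, independently, $s$ from the density $\kappa(s)=\frac{15}{16}(1-s^2)^2$ on $(-1,1)$. Let $\pi'$ be the law of $T_s\theta_0$. The normalization in \eqref{eq:flows} at most doubles the variations of the logarithm. Hence $\pi'$ is tame, and strongly tame if $\pi$ is.

Suppose that $\pi'(E)=0$. Let $E_0$ be the Borel set of those $\theta\in E$ for which $\{|s|<1:T_s\theta\in E\}$ is null. By Fubini's theorem, $\pi(E\setminus E_0)=0$. For any $\theta$, the set $\{s:T_s\theta\in E_0\}$ is null in a neighborhood of each of its points, and is therefore null. Continuity along $T$ gives $\pi(E_0)=0$. Thus $\pi\ll\pi'$.

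For a fixed string $x$, the flow property gives $\partial_sP_{T_s\theta_0}(x)=Z_nP_{T_s\theta_0}(x)$, with $Z_n$ evaluated at $(T_s\theta_0,x)$. Integrate by parts against $\kappa$, and then integrate over $\theta_0$. This gives
\[
\E'[Z_n\mid\Fcal_n]=-\E'[\kappa'(s)/\kappa(s)\mid\Fcal_n].
\]
Since $\int(\kappa')^2/\kappa=10$, the first assertion follows.

Let $\omega=\dd\pi/\dd\pi'$. By Lemma~\ref{lem:pilot}, $\theta$ is almost surely a function of $X_1^\infty$ under $\Pp'$. Given $\epsilon>0$, there are thus an $\ell$ and a bounded $\Fcal_\ell$-measurable $\tilde\omega$ with $\E'|\omega-\tilde\omega|<\epsilon$. The process $Z_n$ is a $(\Gcal_n)$-martingale with bounded increments, so $\E'[|Z_n|\mid\Gcal_\ell]\le C(\ell+\sqrt n)$. For $n\ge\ell$, Bayes' formula gives
\begin{align*}
\E|\widehat Z_n|&=\E'\bigl|\E'[\omega Z_n\mid\Fcal_n]\bigr|\\
&\le\E'\bigl|\tilde\omega\,\E'[Z_n\mid\Fcal_n]\bigr|+\E'|(\omega-\tilde\omega)Z_n|\\
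&\le\sqrt{10}\,\norm{\tilde\omega}_\infty+C\epsilon(\ell+\sqrt n).
\end{align*}
Hence $\widehat Z_n/\sqrt n\to0$ in $L^1$. It is bounded in $L^4$ by \eqref{eq:rio}, so it also tends to zero in $L^2$.
\end{proof}

\begin{lemma}[The Gaussian limit]\label{lem:oracle}
Let $\theta\in\Theta$ and $\Gamma_n=W_n-\sum_{t=1}^{n-1}W_t/t$. Under $P_\theta$, the vector $(L_n^\circ-nh,W_n,\Gamma_n)/\sqrt n$ converges to a centered Gaussian vector with variances $\sigma^2,\nu,\nu$. Its third coordinate is independent of the first two.
\end{lemma}

\begin{proof}
Every $\theta\in\Theta$ lies in a tame set. By \eqref{eq:poisson} with $F=-\log\theta$, we have $L_n^\circ-nh=\sum_{t\le n}\chi_t+O(1)$ for bounded martingale differences $\chi_t$. Also
\[
\Gamma_n=\sum_{t=1}^n(1-a_{n,t})\varepsilon_t,\qquad
a_{n,t}=\sum_{s=t}^{n-1}\frac1s .
\]
Each entry $z_t$ of the conditional covariance matrix of $(\chi_t,\varepsilon_t)$ is a continuous function of $Y_{t-1}$. By Lemma~\ref{lem:coupling} it has a constant Ces\`aro limit $z$ almost surely. In particular, the limit defining $\sigma^2$ exists.

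The bounded step functions $y\mapsto z_{\lceil ny\rceil}$ thus converge weak-$*$ to $z$ in $L^\infty(0,1)$. By dominated convergence, $1-a_{n,\lceil ny\rceil}\to1+\log y$ in $L^2(0,1)$. Hence, for $i=0,1,2$,
\[
\frac1n\sum_{t=1}^n(1-a_{n,t})^iz_t\to z\int_0^1(1+\log y)^i\,\dd y .
\]
The three integrals are $1$, $0$, and $1$. So the conditional covariance matrix of the three-dimensional array converges to a matrix of the stated form. The normalized increments are $O(n^{-1/2}\log n)$, which gives Lindeberg's condition. The martingale central limit theorem \cite[Cor.~3.1]{HH}, applied to linear combinations, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}]
For a tame prior, the variance statement is Lemma~\ref{lem:length}. For a general prior, fix a piece $\pi_i$. Its support has full measure because $\Theta$ is separable. The ratio $U_n=M(X_1^n)/M_i(X_1^n)$ is at least $\pi(E_i)$. It is also an $M_i$-martingale with mean one, so
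\[
M_i\Bigl\{\sup_n\log U_n>z\Bigr\}\le e^{-z}.
\]
Thus $\sup_n|\log U_n|$ belongs to $L^2(M_i)$, and hence to $L^2(P_\theta)$ for $\pi_i$-almost every $\theta$. The pointwise redundancies of $M$ and $M_i$ differ by $\log U_n$. Lemma~\ref{lem:length} for $\pi_i$ now gives $\Var_\theta\Lambda_n=o(n)$.

In either case, with remainders measured in $L^2(P_\theta)$,
\begin{equation}\label{eq:L-linear}
L_n-R_n=L_n^\circ+o(\sqrt n),\qquad\Lcal_n=W_n+o(\sqrt n).
\end{equation}
The limit law follows from Lemma~\ref{lem:oracle}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a strongly tame piece $\pi_i$. It is continuous along tempering. Let $\pi_i'$ be the prior given by Lemma~\ref{lem:smooth}, and let $M_i'$ be its mixture. By that lemma and \eqref{eq:score}, the process $\widehat W_t$ computed under $\pi_i'$ is almost surely bounded. Hence $\sum_{t<n}\widehat W_t/t=O(\log n)$.

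Lemma~\ref{lem:gap} now shows that the gap of the code $M_i'$ equals $\Gamma_n+o(\sqrt n)$, almost surely under $\pi_i'(\dd\theta)P_\theta(\dd X)$. Since $\pi_i\ll\pi_i'$, this also holds almost surely under $\pi_i(\dd\theta)P_\theta(\dd X)$. We have $M_i\ll M_i'$ and $M_i\ll M$. Two applications of Lemma~\ref{lem:transfer} show that the gaps of $M_i'$, $M_i$, and $M$ agree up to $o(\sqrt n)$, almost surely under $M_i$. Fubini's theorem gives \eqref{eq:gap-as} for $\pi_i$-almost every $\theta$, and hence for $\pi$-almost every $\theta$.

By \eqref{eq:gap-as} and \eqref{eq:L-linear}, the vectors in \eqref{eq:clt} and \eqref{eq:clt-two} equal
\[
\frac{(L_n^\circ-nh,\;L_n^\circ-nh-\Gamma_n)}{\sqrt n}
\quad\text{and}\quad
\frac{(W_n,\;W_n-\Gamma_n)}{\sqrt n},
\]
up to terms that vanish in $P_\theta$-probability. Lemma~\ref{lem:oracle} gives both limits.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pivot}]
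Apply Lemmas~\ref{lem:length} and~\ref{lem:transfer} to each piece. They show that $Q_t-p_t\to0$ in $P_\theta$-probability for $\pi$-almost every $\theta$. The function $V$ extends continuously to the closed simplex, and $n^{-1}\sum_{t\le n}V(p_t)\to\nu$ by Lemma~\ref{lem:coupling}. Hence $n^{-1}\sum_{t\le n}V(Q_t)\to\nu>0$ in probability. Combine this with \eqref{eq:gap-as} and Lemma~\ref{lem:oracle}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
Lemma~\ref{lem:length} and bounded convergence give $\norm{\Lcal_n-W_n}_2=o(\sqrt n)$. Since $\Lcal_n-\Scal_n=L_n-S_n$, Lemma~\ref{lem:gap} gives
\begin{equation}\label{eq:S-linear}
\Bigl\lVert\Scal_n-\sum_{t=1}^{n-1}\frac{W_t-\widehat W_t}{t}\Bigr\rVert_2=o(\sqrt n).
\end{equation}
By \eqref{eq:rio}, the sum in \eqref{eq:S-linear} has $L^4$ norm $O(\sqrt n)$.

By Lemma~\ref{lem:coupling}, $\E W_n^2=n\bar\nu+o(n)$, and so the same holds for $\E\Lcal_n^2$. For $t\le n$, the martingale property of $W$ gives
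\[
\E[W_n(W_t-\widehat W_t)]=\E[W_t(W_t-\widehat W_t)]=\E W_t^2-J_t .
\]
Therefore
\[
\E[\Lcal_n\Scal_n]=n\bar\nu-\sum_{t=1}^{n-1}\frac{J_t}{t}+o(n).
\]
The differences $\xi_t=\Phi(Q_t,X_t)$ are orthogonal under $\Pp$, and $\norm{\xi_t-\varepsilon_t}_2\to0$ by Lemma~\ref{lem:length}. Hence
\[
\E(\Lcal_n-\Scal_n)^2=n\bar\nu+o(n)=\E\Lcal_n^2+o(n).
\]
Expanding the square gives $\E\Scal_n^2=2\E[\Lcal_n\Scal_n]+o(n)$, which proves \eqref{eq:ratio}.

By \eqref{eq:ratio}, (i) implies (ii). Conversely, $\widehat W_t$ is an $(\Fcal_t)$-martingale, so $J_t$ is nondecreasing. Under (ii),
\[
J_n\log2\le\sum_{t=n}^{2n-1}\frac{J_t}{t}=o(n),
\]
which is (i).

Under (i), $\norm{\sum_{t<n}\widehat W_t/t}_2\le\sum_{t<n}\sqrt{J_t}/t=o(\sqrt n)$. Thus
\begin{equation}\label{eq:gap-L2}
\norm{L_n-S_n-\Gamma_n}_2=o(\sqrt n),
\end{equation}
and (iii) follows from \eqref{eq:L-linear} and Lemma~\ref{lem:oracle}. Finally, under (iii), the law of $\Scal_n/\sqrt n$ under $\Pp$ converges to a Gaussian mixture with second moment $2\bar\nu$. By \eqref{eq:S-linear} and the $L^4$ bound, $\Scal_n^2/n$ is uniformly integrable. This gives (ii).
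\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tilts}]
We show that $J_n=o(n)$ for each piece of $\pi$. For tempering, this is the second part of Lemma~\ref{lem:smooth}.

For the tilting flows, work under one piece and fix $k$ and $\ell$. Obtain $F$ from $-\log\tilde\theta_{k,\ell}$ by freezing all but the last $k$ symbols of its argument. Then $F$ is a linear combination of the functions $\ind_w$, $w\in\Acal^k$, with bounded $\Fcal_\ell$-measurable coefficients. Lemma~\ref{lem:smooth} gives $\norm{\E[Z_n[F]\mid\Fcal_n]}_2=o(\sqrt n)$. After time $\ell$, the increments of $W_n-Z_n[F]$ are $(\Gcal_n)$-martingale differences. They are bounded by $2(\varrho(\theta,\tilde\theta_{k,\ell})+b_k)$. Hence
\[
\limsup_{n\to\infty}\sqrt{J_n/n}\le2\norm{\varrho(\theta,\tilde\theta_{k,\ell})}_2+2b_k .
\]
Let $\ell\to\infty$ and then $k\to\infty$, using Lemma~\ref{lem:pilot}.

As above, $J_n=o(n)$ and Lemma~\ref{lem:gap} give \eqref{eq:gap-L2} for each piece. By Lemma~\ref{lem:transfer}, $(L_n-S_n-\Gamma_n)/\sqrt n\to0$ in $\Pp$-probability for the code $M$. Together with \eqref{eq:L-linear} and Lemma~\ref{lem:oracle}, this proves both limits.
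\end{proof}

\begin{remark}[Other codes and stationary starts]
By Lemma~\ref{lem:transfer}, Theorem~\ref{thm:main} holds with the same centering for every code $M'$ with $M\ll M'$. It also holds for stationary sources and their mixture. Indeed, changing the initial past changes the probability of each string by a factor of at most $e^{\tau_1(\theta)}$, which preserves null sets and convergence in probability. By \eqref{eq:path}, it changes $L_n^\circ$ and $W_n$ by $O(1)$, and Lemma~\ref{lem:oracle} holds for every initial past.
\end{remark}

\section{Large Redundancy and Singular Priors}\label{sec:examples}
Let $\Acal=\{0,1\}$. Our first example shows that Theorem~\ref{thm:main} applies far beyond redundancy $\sqrt n$, and that its exceptional set can meet the support of the prior.

\begin{proposition}[Nearly linear redundancy]\label{prop:large}
Let $\beta$ be uniform on $[1,2]$ and let the $\zeta_w$ be uniform on $[0,1]$, all independent. Let $\pi$ be the law of the source with
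\[
\log\frac{\theta(x1)}{\theta(x0)}=\beta\sum_{|w|\ge1}|w|^{-3}\zeta_w\ind_w(x).
\]
Then $\pi$ is strongly tame and continuous along tempering. For $\pi$-almost every $\theta$,
\begin{equation}\label{eq:large}
\liminf_{n\to\infty}\frac{R_n(\theta)\log^6n}{n}>0 .
\end{equation}
The fair coin lies in the support of $\pi$, and \eqref{eq:clt} fails there.
\end{proposition}

\begin{proof}
We have $v_k=O(k^{-2})$ uniformly, and tempering rescales $\beta$. This gives the first assertion. The series converges uniformly, and any finite set of coefficients is arbitrarily small with positive probability. Hence the fair coin is in the support.

Let $k=\lceil C\log t\rceil$ with $t$ large, and let $w$ consist of the last $k$ symbols of $Y_{t-1}$. Call $t$ \emph{fresh} if none of $Y_0,\dots,Y_{t-2}$ ends in $w$. A match with a given earlier past forces each of $k$ consecutive symbols to equal a specified earlier symbol. Under every source in the support, $t$ therefore fails to be fresh with probability at most $t(1-\delta)^k$. For large $C$ this is at most $t^{-2}$. Almost surely, all large $t$ are fresh.

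Let $\mathcal H_{t-1}$ be generated by $\beta$, $X_1^{t-1}$, and the coefficients of all suffixes of $Y_0,\dots,Y_{t-2}$. The likelihood of $X_1^{t-1}$ involves no other coefficients. Given $\mathcal H_{t-1}$, the others thus remain independent and uniform, and at a fresh time they include $\zeta_w$. Also $p_t(1)\ge1/2$ always, and its derivative in $\zeta_w$ is at least $c_0k^{-3}$. At fresh times it follows that
\begin{gather*}
\E\bigl[(p_t(1)-Q_t(1))^2\mid\mathcal H_{t-1}\bigr]\ge c_0k^{-6},\\
Q_t(1)\ge\tfrac12+c_0k^{-3}.
\end{gather*}
The squared errors are bounded and adapted to $(\mathcal H_t)$. By Azuma's inequality, their sum up to time $n$ differs from the sum of their conditional means by $o(n^{2/3})$ almost surely. It is therefore eventually at least $c_0n/\log^6n$.

The chain rule and Pinsker's inequality give
\[
R_n(\theta)\ge2\,\E_\theta\sum_{t\le n}(p_t(1)-Q_t(1))^2 .
\]
Fatou's lemma now proves \eqref{eq:large} for almost every $\theta$. The lower bound on $Q_t(1)$ proves \eqref{eq:large} for the fair coin as well. There $S_n\le n\log2=nh$, so the second coordinate in \eqref{eq:clt} is at most $-R_n/\sqrt n\to-\infty$.
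\end{proof}

Our second example shows that every factor between zero and two occurs in logarithmic average. Consider memoryless sources with $P(X_t=1)=p$, and write $H(p)$ and $V(p)$ for their entropy and varentropy. The interval $0<p<1/2$ is a single orbit of tempering. Let $\mathsf H(y)$ be the entropy of $\lfloor yp\rfloor$ under the prior. The R\'enyi information dimension of the prior is $d=\lim_{y\to\infty}\mathsf H(y)/\log y$, when this limit exists. It is zero for a point mass and one for a bounded density, and self-similar Cantor measures give all intermediate values.

\begin{proposition}[The factor is twice the dimension]\label{prop:dimension}
Let $p$ have any prior on a compact subinterval of $(0,1/2)$. Then $\E[(L_n-nH(p))^2/(nV(p))]\to1$, while
\[
\sum_{n=1}^N\frac1n\,\E\frac{(S_n-nH(p))^2}{nV(p)}=4\,\mathsf H(\sqrt N)+O(1).
\]
If the prior has information dimension $d$, the right side is $(2d+o(1))\log N$.
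\end{proposition}

\begin{proof}
Let $M_{\mathrm L}$ be the mixture for the uniform prior on $[0,1]$. Then $P_p\le(n+1)M_{\mathrm L}$ on $\Acal^n$. Markov's inequality, applied to $M_{\mathrm L}/M$ and to $M/P_p$, gives
\[
\Pp\{|\Lambda_n|>\log(n+1)+z\}\le2e^{-z}.
\]
So $\norm{\Lambda_n}_2=O(\log n)$. Since $V(p)$ is bounded away from zero, the first claim follows.

For $t\ge0$, put $\widehat p_t=\E[p\mid\Fcal_t]$ and $z_t=\widehat p_t-p$. Let $\phi(p)=1/(p(1-p))$. For the sample mean $\bar X_t$,
\[
\norm{z_t}_4\le2\norm{\bar X_t-p}_4=O(t^{-1/2}).
\]
By Taylor's theorem, $S_n-nH(p)$ equals $H'(p)\sum_{t<n}z_t$ up to an error of $L^2$ norm $O(\log n)$. Also $H'(p)^2/V(p)=\phi(p)$. For $s<t$, the identity $\E[z_t\mid\Fcal_t]=0$ gives
\begin{align*}
\E[\phi(p)(z_s-z_t)z_t]
&=\E[(\phi(p)-\phi(\widehat p_t))(\widehat p_s-\widehat p_t)z_t]\\
&=O\bigl(t^{-1}(s+1)^{-1/2}\bigr).
\end{align*}
These errors sum to $O(\sqrt n)$ over $s<t<n$. Thus
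\[
\E\Bigl[\phi(p)\Bigl(\sum_{t<n}z_t\Bigr)^2\Bigr]
=\sum_{t<n}(2t+1)\E[\phi(p)z_t^2]+O(\sqrt n).
\]
Let $i_t=I(p;X_{t+1}\mid X_1^t)$. Expanding the binary relative entropy gives $i_t=\frac12\E[\phi(p)z_t^2]+O(t^{-3/2})$, and in particular $i_t=O(1/t)$. Consequently,
\[
\E\frac{(S_n-nH(p))^2}{V(p)}=4\sum_{t<n}t\,i_t+O(\sqrt n\log n).
\]
Divide by $n^2$ and sum over $n\le N$. Since $t\sum_{n=t+1}^Nn^{-2}=1+O(1/t+t/N)$, the result is $4I(p;X_1^N)+O(1)$.

Finally, let $Z=\lfloor\sqrt Np\rfloor$. Then
\[
I(p;X_1^N)=\mathsf H(\sqrt N)-H(Z\mid X_1^N)+I(p;X_1^N\mid Z).
\]
The conditional entropy is bounded because the integer $Z-\lfloor\sqrt N\bar X_N\rfloor$ has bounded second moment. The last term is bounded because any two parameters in one cell give laws of $X_1^N$ with relative entropy $O(1)$.
\end{proof}

\section{Interpretation}\label{sec:interpretation}
In the Dirichlet calculation of \cite{Sch}, the factor two arises because counts reuse each observation in all later forecasts. Formula \eqref{eq:linear} shows what takes the place of counts for a general prior. The sum $W_t$ is the chance excess of surprise in the sample. The coder recognizes the part $\widehat W_t$ as chance. It takes the rest for a property of the source, and so raises its later entropy reports by $(W_t-\widehat W_t)/t$ per symbol on average.

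Now $-W_t$ is also the score for temperature. If the temperature is unknown at every fine scale, the coder cannot distinguish an unlucky sample from a slightly hotter source. It then absorbs all of $W_t$, and the factor is two. The gap becomes a discrete version of the transform $W_t-\int_0^tW_s\,\dd s/s$. This transform sends Brownian motion to a Brownian motion whose past up to time $t$ is independent of $W_t$ \cite{JY}.

For entropy estimation, the common centering in \eqref{eq:clt} has a practical consequence. Agreement between a Bayes coder's loss and its reported uncertainty does not show that either is close to the entropy. For almost every source in Proposition~\ref{prop:large}, the standardized gap has the same normal limit as for a coder who knows the source. Yet both sums exceed $nh$ by at least order $n/\log^6n$.

\section{Conclusion and Outlook}\label{sec:conclusion}
For prior-typical sources in $\Theta_+$, absolute continuity of the prior along one flow suffices for the joint limit law of code length and self-entropy. The complexity of the model affects only their common centering. Among tame priors, the factor two is extremal, and the Fisher information about temperature determines when it is attained.

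Three questions remain. We do not know whether the factor $\sqrt{\log k}$ can be removed from Theorem~\ref{thm:main}; it enters only in the Borel--Cantelli step of Lemma~\ref{lem:gap}. We do not know whether Corollary~\ref{cor:tilts} holds for almost every source. Finally, the proofs use strict positivity throughout, so countable alphabets with heavy tails would require new estimates.

\end{document}
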